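# PBS: Private Block Summaries and exact sensitivity for contact tracing

Claude

*Autonomous unpublished manuscript*

**Abstract.** A contact tracing app computes a risk score from the scores of a user's contacts, and this score must be noised to protect those contacts. The best known analysis bounds the sensitivity of the score by $p_1\gamma_u$. That bound covers one message, one release, and a user without test results. We determine the sensitivity exactly, for every test record and every schedule of repeated contacts, by a formula that can be evaluated in polynomial time. Without tests, the value for one message is strictly below $p_1\gamma_u$. With a single test it can be fifteen times larger. We then release the scores of all days under a single privacy budget. For a window of $T$ days, the error exceeds the exact sensitivity by a factor $O(\log^2T)$ under pure differential privacy and $O(\log^{3/2}T)$ under approximate differential privacy, whereas composition costs $\sqrt T$. Both factors are optimal in the worst case over model parameters.

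## 1 Introduction

Contact tracing can slow an epidemic by directing tests to the people most likely to be infectious. In the decentralized version, phones exchange risk scores and each phone updates its own score by statistical inference. This exchange leaks information: an attacker who meets a victim can read the victim's score from the change in their own (Romijnders et al., 2024a).

Differential privacy (DP) prevents this attack by adding noise in proportion to the sensitivity of the score. Romijnders et al. (2024b, Theorem 1) prove that the score of the Factorised Neighbors (FN) algorithm has sensitivity at most $p_1\gamma_u$. Here $p_1$ is the transmission probability and $\gamma_u$ is the clipping bound for messages.

That theorem leaves three matters open. Its proof does not condition on the user's tests. It concerns one message, and its authors name repeated contacts and composition as open directions. It also protects only one release, although a message influences the score on $T-2$ different days.

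Our contributions are as follows.

- We give the exact sensitivity of FN for arbitrary tests and arbitrary repeated contacts (Theorem 1). The case without tests strictly improves the earlier bound (Corollary 1). With tests, that bound can fail by a large factor (Section 5).
- We give an algorithm, Private Block Summaries (PBS), that releases an unbounded stream of test-conditioned scores under one budget. Its error is the exact sensitivity of a single score times a polylogarithm of $T$, with constants that depend on neither the model nor the tests (Theorem 2).
- We show that the dependence on $T$ is optimal for both pure and approximate DP, by a reduction to recent lower bounds for counting (Theorem 3).

## 2 Related work

We build on four areas: private contact tracing, sensitivity analysis of graphical models, fractional programming, and continual release.

The statistical model follows Herbrich et al. (2020). FN is due to Rosen-Zvi et al. (2005) and was applied to this model by Romijnders et al. (2023). Romijnders et al. (2024a) add noise to each message or to each day's product of messages. The closest work is Romijnders et al. (2024b), and we know of no later improvement of its sensitivity bound.

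In a Bayesian network, a posterior probability is a ratio of affine functions of any one parameter. Chan and Darwiche (2002) bound the resulting change in odds and observe that evidence can greatly amplify small changes. Renooij (2011) computes sensitivity functions for hidden Markov models. These works perturb a given network. DP requires the worst case over all other messages as well.

Our exact formula uses two classical ideas from fractional programming. One is the linearization of a ratio (Dinkelbach, 1967). The other is the parametric treatment of a sum of two ratios, which places an optimum on an edge (Konno et al., 1991). We also rank days by an index, in the spirit of Gittins (1979).

Dyadic blocks for private running sums were introduced by Dwork et al. (2010) and Chan et al. (2011), and extended to windows by Bolot et al. (2013). Le Ny and Pappas (2014) study private linear filters. Our score is nonlinear, and additive noise on a block can be amplified by later tests. We therefore sample each block from an exponential mechanism (McSherry and Talwar, 2007). Its loss is a convex variant of inverse sensitivity (Asi and Duchi, 2020), and its volume analysis follows the $K$-norm mechanism (Hardt and Talwar, 2010). The counting lower bounds we use are due to Bairaktari et al. (2026). Harrison and Leeman (2026) obtained the pure bound concurrently.

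## 3 Method

We first describe the model and then state the exact sensitivity. Appendix A.1 collects the notation.

### 3.1 Statistical model

On each day $t=1,\dots,T$ of a window, with $T\ge3$, the user has a state $z_t\in\{S,E,I,R\}$. The first state is $E$ with probability $p_0$ and $S$ otherwise. Each day, $E$ moves to $I$ with probability $g$ and $I$ moves to $R$ with probability $h$. State $R$ is absorbing.

A test is negative with probability $\alpha$ in state $I$ and positive with probability $\beta$ in the other states. Tests are independent given the states. A *test record* $O$ is any finite list of days and outcomes. All of $p_0,p_1,g,h,\alpha,\beta$ lie in $(0,1)$, and $\gamma_u\in(0,1]$.

### 3.2 Statistical messages

A dataset consists of messages $\mu_i\in[0,\gamma_u]$ received on days $t_i\le T-1$. Under FN, a user in state $S$ on day $t$ remains there with probability $(1-p_0)\prod_{i:t_i=t}(1-p_1\mu_i)$ and otherwise moves to $E$. Define

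$$c=p_1\gamma_u,\qquad b=-\log(1-c),\qquad \lambda_t=-\sum_{i:t_i=t}\log(1-p_1\mu_i).$$

We call $\lambda_t$ the *load* of day $t$. One message contributes any amount in $[0,b]$, so every $\lambda\in[0,\infty)^{T-1}$ comes from some dataset.

Let $\tau(\lambda)\in\{0,\dots,T\}$ be the number of days spent in $S$. Then

$$P(\tau(\lambda)>t)=(1-p_0)^{t+1}e^{-\lambda_1-\dots-\lambda_t},\qquad 0\le t\le T-1. \tag{1}$$

Given $\tau$, the states do not depend on the loads. Put $l_t=P(O\mid\tau=t)>0$ and $f_t=P(O,\,z_T=I\mid\tau=t)$. The score is

$$F_O(\lambda)=P(z_T=I\mid O)=\frac{\mathbb E f_{\tau(\lambda)}}{\mathbb E\, l_{\tau(\lambda)}}. \tag{2}$$

The function analyzed by Romijnders et al. (2024b) is $F_\emptyset$.

### 3.3 Differential privacy

Two datasets are adjacent if they differ in the value of one message. An algorithm $\mathcal M$ is $(\varepsilon,\delta)$-DP if $P(\mathcal M(D)\in\Phi)\le e^\varepsilon P(\mathcal M(D')\in\Phi)+\delta$ for all adjacent $D,D'$ and all events $\Phi$. The contact days and the receiving user's tests are known to the attacker and are the same in both datasets.

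Romijnders et al. (2024b) distinguish analyses per message (level 1), per day (level 2), and per window (level 3). We settle the sensitivity at level 3 here and add a fourth level in Section 4.

**Exact analysis per window (level 3).** Suppose the victim sends $k_t$ messages on day $t$. The victim's loads then range over the box $X=\prod_t[0,bk_t]$, and the sensitivity is

$$\Delta_O(k)=\sup_{\lambda\ge0}\ \max_{x,x'\in X}\ |F_O(\lambda+x)-F_O(\lambda+x')|.$$

The sensitivity for one message is $\Delta_O=\max_t\Delta_O(e_t)$, where $e_t$ is a unit vector.

For $x\ge0$ and $1\le u\le T$, define

$$N_u(x)=\mathbb E f_{\min(\tau(x),u)},\qquad Z_u(x)=\mathbb E\, l_{\min(\tau(x),u)}.$$

These are the numerator and denominator of (2) when other contacts make exposure certain on day $u$. The index $u=T$ means that there are no other contacts. For $u<v$ and $w\in[0,1]$, let

$$G_{uv}(x,w)=\frac{(1-w)N_u(x)+wN_v(x)}{(1-w)Z_u(x)+wZ_v(x)}.$$

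Given $x$ and $x'$, a prime on a quantity means that it is evaluated at $x'$. Put

$$A=N_vZ_u-N_uZ_v,\qquad \sigma=\sqrt{A'/A},\qquad w^*=\frac{Z'_u-\sigma Z_u}{(Z'_u-\sigma Z_u)-(Z'_v-\sigma Z_v)}. \tag{3}$$

We discard $w^*$ if $AA'\le0$, if its denominator vanishes, or if it lies outside $[0,1]$.

**Theorem 1.** *For every test record $O$ and every schedule $k$,*

$$\Delta_O(k)=\max_{1\le u<v\le T}\ \ \max_{x\in\mathcal P^+_{uv},\ x'\in\mathcal P^-_{uv}}\ \ \max_{w\in\{0,1,w^*\}}\ \big[G_{uv}(x,w)-G_{uv}(x',w)\big]. \tag{4}$$

*Here $\mathcal P^+_{uv}$ and $\mathcal P^-_{uv}$ are lists of $O(T^3)$ corners of $X$, constructed in Appendix A.3 with polynomially many arithmetic operations. The formula also holds with all corners of $X$ in place of these lists.*

*Proof sketch:* All other contacts together act as one independent exposure time, and a worst case uses only two values of that time. The victim's extreme messages follow a threshold rule in a ranking of the days, and only $O(T^2)$ rankings occur. One variable remains, with at most one isolated stationary point. Appendix A.3 has the full proof. ∎

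Formula (4) has $O(T^8)$ terms in general and $O(T^2)$ terms for a single message. Gaussian noise calibrated to $\Delta_O(k)$ protects all of the victim's messages at once. Since the calibration of Balle and Wang (2018) is exact, no smaller fixed variance does so for all datasets.

Without tests the formula simplifies. The probability of being in $I$ exactly $j$ days after entering $E$ is

$$a_j=g\sum_{i=0}^{j-1}(1-g)^i(1-h)^{j-1-i}.$$

Thus $l_t=1$, $f_t=a_{T-1-t}$ for $t<T$, and $f_T=0$. Let $a_*=\max_{j\le T-2}a_j<1$ and $|k|=\sum_tk_t$.

**Corollary 1.** *Without tests,*

$$\Delta_\emptyset(e_t)=c\,(1-p_0)^{t+1}\max_{t<u\le T}\Big|f_t-\mathbb E\big[f_{\min(\tau(0),u)}\mid\tau(0)>t\big]\Big|,$$

$$\Delta_\emptyset(k)\le(1-p_0)^2\,a_*\,\big(1-(1-c)^{|k|}\big).$$

*In particular, $\Delta_\emptyset<a_*p_1\gamma_u$, and $\Delta_\emptyset\to a_*p_1\gamma_u$ as $p_0\to0$.*

## 4 Private Block Summaries

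**Analysis of all windows (level 4).** Days now run over $1,2,\dots$ without end. On each day $n\ge T$, the target is

$$\phi_n=F_{O_n}(\lambda_{n-T+1},\dots,\lambda_{n-1}),$$

where $O_n$ contains the tests of days $n-T+1,\dots,n$. We require the entire sequence of outputs to be DP with respect to one message. Messages and tests may be chosen adaptively from earlier outputs, as happens when scores circulate in a network.

Let $\Lambda_t$ be the diagonal $4\times4$ matrix of likelihoods of the tests on day $t$, and let $P(\lambda_t)$ be the transition matrix. For an interval of days $J$, let $Q_J=\prod_{t\in J}\Lambda_tP(\lambda_t)$, multiplied in time order. By the forward recursion, $\phi_n$ is the $I$-coordinate of

$$(1-p_0,\ p_0,\ 0,\ 0)\ Q_{[n-T+1,\,n-1]}\ \Lambda_n, \tag{5}$$

divided by the sum of its coordinates.

State $S$ is never re-entered, so only row $S$ of $Q_J$ depends on the messages. We call this row the *summary* of $J$. Number the days of $J$ as $1,\dots,m$ and set $r_j=e^{-\lambda_1-\dots-\lambda_j}$. This identifies the loads on $J$ with the convex set

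$$\mathcal R=\{r:\ 1=r_0\ge r_1\ge\dots\ge r_m>0\}.$$

A path that starts in $S$ leaves it at step $j$ with probability $(1-p_0)^{j-1}r_{j-1}-(1-p_0)^jr_j$. It stays throughout with probability $(1-p_0)^mr_m$. All other factors are free of the loads. Hence the summary is an *affine* function $\Psi_J(r)$.

The range $K_J=\Psi_J(\mathcal R)$ is bounded, convex, and independent of the messages. Its dimension is at most 4. It is at least 1, because the $S$-coordinate is a positive multiple of $r_m$.

For a sequence $\omega$, let $\operatorname{TV}(\omega)=\sum_{j=1}^m|\omega_j-\omega_{j-1}|$. For $\psi\in K_J$, define

$$d_J(r;\psi)=\inf\big\{\operatorname{TV}(\tilde r/r):\ \tilde r\in\mathcal R,\ \Psi_J(\tilde r)=\psi\big\}, \tag{6}$$

where the division is coordinatewise. This measures how far the loads must move to produce the summary $\psi$. It is the value of a linear program of size $O(m)$.

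Let $L=\lceil\log_2T\rceil$. A *block* is an interval $\{i2^j+1,\dots,(i+1)2^j\}$ with $i\ge0$ and $0\le j<L$. Every day lies in $L$ blocks. Every interval of $T-1$ days is the disjoint union of its maximal blocks, of which there are at most $2L$.

> **Algorithm 1: PBS.** Input: a budget $\varepsilon_0>0$ per block. Set $\kappa=\varepsilon_0/(2b)$.
>
> If $\kappa<16$, output $\hat\phi_n=F_{O_n}(0)$ on every day $n\ge T$. Otherwise:
>
> 1. When a block $J$ ends, draw $\hat\psi_J\in K_J$ with density proportional to $(1+d_J(r;\psi))^{-\kappa}$. The reference measure is Lebesgue measure on the affine hull of $K_J$.
> 2. Store $\hat Q_J$, the matrix $Q_J$ with row $S$ replaced by $\hat\psi_J$.
> 3. On day $n\ge T$, split $[n-T+1,n-1]$ into its maximal blocks. Evaluate (5) with the product of their stored matrices, and output the normalized $I$-coordinate $\hat\phi_n$.

**Theorem 2.** *Algorithm 1 is $(\varepsilon,0)$-DP for the entire stream when $\varepsilon_0=\varepsilon/L$. For $\varepsilon\le1$ and $0<\delta\le1/2$, it is $(\varepsilon,\delta)$-DP when $\varepsilon_0=\varepsilon/\sqrt{8L\log(1/\delta)}$. For all model parameters, all adaptively chosen messages and tests, and every fixed finite set $\mathcal N$ of release days,*

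$$\mathbb E\max_{n\in\mathcal N}\frac{|\hat\phi_n-\phi_n|}{\Delta_{O_n}}\ \le\ 4+\frac{80\,(8L+\log|\mathcal N|)}{\varepsilon_0}, \tag{7}$$

*with $0/0$ read as $0$.*

For $\varepsilon\le1$ and $|\mathcal N|$ polynomial in $T$, the right side of (7) is $O(\log^2T/\varepsilon)$ in the pure case. In the approximate case it is $O(\log^{3/2}T\sqrt{\log(1/\delta)}/\varepsilon)$.

*Proof sketch:* One message changes $1+d_J$ by a factor of at most $e^b$, which gives privacy. The function $d_J$ is convex on a set of dimension at most four, so the sampled value is of order $1/\kappa$, however long the block is. Every sampled summary is also the true summary of some loads. The output is therefore the exact FN score of a nearby dataset, and $\Delta_{O_n}$ controls the error whatever the tests are. Appendix A.4 has the full proof. ∎

### 4.1 Lower bounds

Neither the sensitivity nor the logarithmic factor in (7) can be avoided.

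**Theorem 3.**

*(a) For all parameters and every $O$, any $(\varepsilon,\delta)$-DP estimate of $F_O$ has worst-case expected error at least $\frac{1-\delta}{2(1+e^\varepsilon)}\Delta_O$.*

*(b) Fix $\varepsilon\in(0,1)$. For every large $T$ there are model parameters for which the following holds, even without tests. The worst-case expected maximum error over $T$ consecutive days is $\Omega(\Delta_\emptyset\log^2T/\varepsilon)$ for every $(\varepsilon,0)$-DP algorithm. It is $\Omega(\Delta_\emptyset\log^{3/2}T/\max\{\varepsilon,\delta\})$ for every $(\varepsilon,\delta)$-DP algorithm with $\delta$ below a small absolute constant.*

*Proof:* (a) Take adjacent datasets whose scores differ by $\Delta'>0$. Let $p$ be the larger of the two probabilities of an error of at least $\Delta'/2$. Apply DP to the open interval of radius $\Delta'/2$ around one of the scores. This gives $1-p\le e^\varepsilon p+\delta$, so $p\ge(1-\delta)/(1+e^\varepsilon)$. Now let $\Delta'$ approach $\Delta_O$.

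(b) We use Theorems 1 and 2 of Bairaktari et al. (2026). They concern any algorithm that receives $x\in\{0,1\}^m$, possibly all at once, and estimates all sums $s_i=x_1+\dots+x_i$ with DP for one bit. For fixed $\varepsilon\in(0,1)$, its worst-case expected maximum error is $\Omega(\log^2m/\varepsilon)$ if $\delta=0$. The error is $\Omega(\log^{3/2}m/\max\{\varepsilon,\delta\})$ if $\delta>0$ is below a small absolute constant.

Let $m=T-2$ and $c=m^{-2}$. For $1\le i\le m$, send the single message $\gamma_ux_i$ on day $T-2+i$. At the boundary values $(p_0,g,h)=(0,1,0)$, we have $\phi_{T+i}=1-(1-c)^{s_i}$. This is within $c^2m^2/2=c/2$ of $cs_i$.

These finitely many scores are polynomials in $(p_0,g,h)$. So there are parameters in $(0,1)^3$ with $|\phi_{T+i}-cs_i|\le c$ for all $x$ and $i$. The numbers $\hat\phi_{T+i}/c$ are then private estimates of the $s_i$, with error at most $1+|\hat\phi_{T+i}-\phi_{T+i}|/c$. The claim follows because $c\ge\Delta_\emptyset$. ∎

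## 5 Numerical examples

Without tests, the gain over the earlier bound depends on the disease. For $g=h=1/5$ and $T=14$, we have $a_*=0.4096$. Corollary 1 then lowers the Gaussian variance by a factor of more than $5.9$ at the same privacy level. When $g$ is close to 1, the gain is small.

Tests have a larger effect. We take $T=14$, $c=0.02$, $\alpha=0.001$ and $\beta=0.01$, in line with Romijnders et al. (2024b). For illustration we set $p_0=0.001$, $g=0.99$ and $h=0.1$. The table evaluates (2) when one message changes from $0$ to $\gamma_u$.

| Test record | Other contacts | Day of message | Score at $0$ | Score at $\gamma_u$ |
|---|---|---|---|---|
| none | none | 12 | 0.0074 | 0.0269 |
| positive on day 14 | none | 12 | 0.427 | 0.734 |
| negative on day 13 | $\lambda_{11}\to\infty$ | 1 | 0.68 | 0.37 |

The second row multiplies the odds of the first by $(1-\alpha)/\beta=99.9$. In the third row, after dividing by $1-\beta$, we have $(N_{11},Z_{11})\approx(0.01069,0.01568)$ and $(N_1,Z_1)\approx(0.0003,0.651)$ at $x=0$. The message mixes these two pairs with weights $0.98$ and $0.02$.

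In both rows with a test, the score moves by more than $0.3=15\,p_1\gamma_u$. This does not contradict the earlier calculation for $F_\emptyset$. It shows that noise calibrated to $p_1\gamma_u$ is insufficient once the score is conditioned on tests, even on one negative test. Theorem 1 gives the correct calibration.

## 6 Discussion and conclusion

We have replaced the bound $p_1\gamma_u$ by the exact sensitivity, with tests and repeated contacts included. We have also shown that releasing this nonlinear score every day costs the same logarithmic factors as releasing a running count.

The results have some limits. The gain in Theorem 2 is asymptotic, and its constants are large. At $T=14$, $c=0.02$ and $\varepsilon=1$, Algorithm 1 takes its data-independent branch, so the practical choice there is Gaussian noise calibrated by Theorem 1. We assume exact sampling in step 1, and we have run no epidemic simulations. Theorem 3(b) concerns the worst case over model parameters, and particular diseases may allow a smaller factor. Finally, Theorem 2 is a guarantee per message. Its pure version protects $|k|$ messages at budget $|k|\varepsilon$, and a streaming bound in terms of $\Delta_O(k)$ remains open.

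## References

- H. Asi and J. Duchi. Instance-optimality in differential privacy via approximate inverse sensitivity mechanisms. *NeurIPS*, 2020.
- K. Bairaktari, M. E. Dahl, and K. G. Larsen. The binary tree mechanism is optimal for differentially private continual counting. arXiv:2607.00876, 2026.
- B. Balle and Y.-X. Wang. Improving the Gaussian mechanism for differential privacy. *ICML*, 2018.
- J. Bolot, N. Fawaz, S. Muthukrishnan, A. Nikolov, and N. Taft. Private decayed predicate sums on streams. *ICDT*, 2013.
- M. Bun and T. Steinke. Concentrated differential privacy: simplifications, extensions, and lower bounds. *TCC*, 2016.
- H. Chan and A. Darwiche. When do numbers really matter? *JAIR* 17, 2002.
- T.-H. H. Chan, E. Shi, and D. Song. Private and continual release of statistics. *ACM TISSEC*, 2011.
- W. Dinkelbach. On nonlinear fractional programming. *Management Science* 13, 1967.
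- C. Dwork, M. Naor, T. Pitassi, and G. Rothblum. Differential privacy under continual observation. *STOC*, 2010.
- J. Gittins. Bandit processes and dynamic allocation indices. *JRSS B*, 1979.
- M. Hardt and K. Talwar. On the geometry of differential privacy. *STOC*, 2010.
- C. Harrison and E. Leeman. Tight lower bounds for differentially private continual counting. arXiv:2609.17650, 2026.
- R. Herbrich, R. Rastogi, and R. Vollgraf. CRISP: a probabilistic model for individual-level COVID-19 infection risk estimation based on contact data. Preprint, 2020.
- H. Konno, Y. Yajima, and T. Matsui. Parametric simplex algorithms for solving a special class of nonconvex minimization problems. *Journal of Global Optimization*, 1991.
- J. Le Ny and G. Pappas. Differentially private filtering. *IEEE Transactions on Automatic Control*, 2014.
- F. McSherry and K. Talwar. Mechanism design via differential privacy. *FOCS*, 2007.
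- S. Renooij. Efficient sensitivity analysis in hidden Markov models. Technical Report UU-CS-2011-025, Utrecht University, 2011.
- R. Romijnders, Y. Asano, C. Louizos, and M. Welling. No time to waste: practical statistical contact tracing with few low-bit messages. *AISTATS*, 2023.
- R. Romijnders, C. Louizos, Y. Asano, and M. Welling. Protect your score: contact tracing with differential privacy guarantees. *AAAI*, 2024a.
- R. Romijnders, C. Louizos, Y. Asano, and M. Welling. DNA: differentially private neural augmentation for contact tracing. arXiv:2404.13381, 2024b.
- M. Rosen-Zvi, M. Jordan, and A. Yuille. The DLR hierarchy of approximate inference. *UAI*, 2005.

## A Appendix

### A.1 Notation

- $c=p_1\gamma_u$, and $b=-\log(1-c)$ is the largest load of one message.
- $\lambda$ and $x$ are load vectors, and $X$ is the box of the victim's loads.
- $\tau$ is the number of susceptible days in the window.
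- $l_t$ is the likelihood of the tests given $\tau=t$, and $f_t$ is the part of it with $z_T=I$.
- $\Psi_J$, $K_J$ and $d_J$ are the summary of block $J$, its range, and the loss (6).
- $L$ is the number of block lengths, and $\kappa=\varepsilon_0/(2b)$.

### A.2 Background

Both main proofs use the standard description of added hazards as competing risks. For a load vector $\lambda$, let $U(\lambda)\in\{1,\dots,T\}$ satisfy $P(U(\lambda)>t)=e^{-\lambda_1-\dots-\lambda_t}$ for $t\le T-1$.

**Lemma 1.** *The law $\nu$ of $U(\lambda)$ ranges over all probability vectors with $\nu_T>0$. We have $\nu_T=e^{-\|\lambda\|_1}$, and for $t<T$, $\nu_t=0$ exactly when $\lambda_t=0$. The variable $\tau(\lambda+x)$ has the law of $\min(\tau(x),U(\lambda))$, with the two arguments independent. Consequently,*

$$F_O(\lambda+x)=\frac{\sum_u\nu_uN_u(x)}{\sum_u\nu_uZ_u(x)}. \tag{8}$$

*Proof:* The loads are recovered as $\lambda_t=\log[P(U>t-1)/P(U>t)]$, which gives the statements about $\nu$. By (1), $P(\tau(\lambda+x)>t)=P(\tau(x)>t)\,P(U(\lambda)>t)$. Conditioning on $U$ in (2) gives (8). ∎

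### A.3 Exact sensitivity proof

We prove Theorem 1. Write $G(x,\nu)$ for the right side of (8). All $Z_u(x)$ are positive, so $G$ is continuous on the product of $X$ and the closed probability simplex. By Lemma 1 and the symmetry between $x$ and $x'$,

$$\Delta_O(k)=\max_{\nu,\,x,\,x'}\big[G(x,\nu)-G(x',\nu)\big]. \tag{9}$$

Every term in (4) is a feasible value in (9), for any choice of corners. It remains to turn a maximizer of (9) into a term of (4).

**Step 1: two exposure days suffice.** Fix a maximizer $(\nu^\circ,x,x')$. Consider all vectors $\nu\ge0$, not necessarily normalized, that satisfy

$$\sum_u\nu_uZ_u(x)=\sum_u\nu^\circ_uZ_u(x),\qquad \sum_u\nu_uZ_u(x')=\sum_u\nu^\circ_uZ_u(x').$$

They form a nonempty bounded polytope that does not contain $0$. Both denominators are constant on it, so the objective is linear there and has a maximizing vertex. Since there are two equality constraints, this vertex has at most two nonzero coordinates. Rescaling $\nu$ does not change $G$. We may therefore assume $\nu=(1-w)e_u+we_v$ with $u<v$, so that $G(x,\nu)=G_{uv}(x,w)$.

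**Step 2: a ranking of the days.** For a real parameter $\theta$, put $y_t=f_t-\theta l_t$. For $1\le t\le T-1$, define

$$H_t^x(\xi)=y_t+(1-p_0)e^{-x_t}(\xi-y_t),\qquad M_t(\xi)=\max_{0\le x_t\le bk_t}H_t^x(\xi).$$

The maximum is attained at $x_t=bk_t$ if $\xi<y_t$, and at $x_t=0$ otherwise. Each $M_t$ is a strictly increasing bijection of $\mathbb R$ that fixes $y_t$.

Let $V_t=M_{t+1}\circ\dots\circ M_{T-1}$, where an empty composition is the identity. Define indices $\iota_t=V_t^{-1}(y_t)$ for $1\le t<T$, and $\iota_T=y_T$. For $t<s\le T$,

$$V_t(\iota_s)=M_{t+1}\circ\dots\circ M_{s-1}(y_s). \tag{10}$$

For $s=T$ this is the definition. For $s<T$ it follows from $V_s(\iota_s)=y_s=M_s(y_s)$. Since $V_t$ is strictly increasing, $\iota_s-\iota_t$ has the same sign as

$$M_{t+1}\circ\dots\circ M_{s-1}(y_s)-y_t. \tag{11}$$

We claim that (11) is a convex, piecewise linear function of $\theta$ with $O(T)$ pieces. Each $y_j$ is affine in $\theta$. If $\xi(\theta)$ is convex and piecewise linear, then so is $M_j(\xi(\theta))$, since it is the maximum of two convex combinations of $\xi$ and $y_j$. New breakpoints arise only on the boundary of the zero set of $\xi-y_j$. For a convex function, that boundary has at most two points. The claim follows by induction.

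For the same reason, the sign of (11) changes at no more than two points. Over all pairs $t<s$, this gives $O(T^2)$ cut points. The ordering of $\iota_1,\dots,\iota_T$, including ties, is constant on each open interval that they delimit. Counting the cut points too, only $O(T^2)$ orderings occur. They can be listed by computing the functions (11).

Let $\mathcal P^+_{uv}$ consist of the corners

$$x_t=\begin{cases}bk_t\,\mathbf 1[\iota_t>\zeta],&t<u,\\ bk_t\,\mathbf 1[\iota_t>\iota_v],&t\ge u,\end{cases} \tag{12}$$

as $\theta$ and $\zeta$ range over $\mathbb R$. Each ordering gives at most $T+1$ such corners, so the list has size $O(T^3)$. Define $\mathcal P^-_{uv}$ in the same way, with $-f_t$ in place of $f_t$.

**Step 3: the lists contain the extreme messages.** Fix $u,v,w$ from Step 1 and take $\theta=\max_{x\in X}G_{uv}(x,w)$. The numerator of $G_{uv}$ minus $\theta$ times its denominator has maximum $0$ over $X$. Any maximizer of this difference therefore maximizes $G_{uv}$.

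By (1), for every $s\ge1$,

$$N_s(x)-\theta Z_s(x)=p_0y_0+(1-p_0)\,H^x_1\circ\dots\circ H^x_{s-1}(y_s).$$

The maps $H_t^x$ are affine, so the difference equals

$$p_0y_0+(1-p_0)\,H_1^x\circ\dots\circ H_{u-1}^x\Big((1-w)y_u+w\,H_u^x\circ\dots\circ H_{v-1}^x(y_v)\Big).$$

Each $H^x_t$ is increasing and involves only $x_t$. We can thus maximize from the inside out, replacing $H_t^x$ by $M_t$.

- For $u\le t<v$, the argument of $M_t$ is $V_t(\iota_v)$, by (10). It lies below $y_t=V_t(\iota_t)$ exactly when $\iota_t>\iota_v$.
- For $t<u$, write the maximized value of the large parenthesis as $V_{u-1}(\zeta)$. The argument of $M_t$ is then $V_t(\zeta)$. It lies below $y_t$ exactly when $\iota_t>\zeta$.
- The coordinates with $t\ge v$ have no effect.

So a corner of the form (12) maximizes $G_{uv}(\cdot,w)$. The argument did not use the sign of $f_t$. Applied to $-f_t$, it shows that a member of $\mathcal P^-_{uv}$ minimizes $G_{uv}(\cdot,w)$. Replacing $x$ and $x'$ by these corners does not decrease (9).

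**Step 4: the mixing weight.** Fix $u,v,x,x'$. Let $Z(w)$ and $Z'(w)$ be the denominators of $G_{uv}(x,w)$ and $G_{uv}(x',w)$. The derivative of the objective in $w$ is

$$\frac{A}{Z(w)^2}-\frac{A'}{Z'(w)^2}.$$

If $AA'\le0$, the objective is monotone. If $AA'>0$, the derivative has the sign of $A\,(Z'(w)-\sigma Z(w))$. This expression is affine in $w$ and can change sign only at the point $w^*$ in (3). The maximum is therefore attained at $0$, $1$ or $w^*$. This proves Theorem 1. ∎

**Proof of Corollary 1.** Without tests, $Z_u=1$. The objective in (9) is then linear in $\nu$, and $\Delta_\emptyset(e_t)=\max_u|N_u(be_t)-N_u(0)|$. The variable $U(be_t)$ equals $t$ with probability $c$ and $T$ otherwise. By Lemma 1,

$$N_u(be_t)-N_u(0)=c\,\mathbb E\big[f_{\min(\tau(0),t,u)}-f_{\min(\tau(0),u)}\big].$$

The bracket vanishes unless $u>t$ and $\tau(0)>t$. The event $\tau(0)>t$ has probability $(1-p_0)^{t+1}$, which gives the first formula.

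For the second formula, take independent standard exponential variables $\eta_t$. Realize $U(x)$ as the first $t$ with $\eta_t<x_t$, or as $T$ if there is none. Couple the variables $\tau(\lambda+x)$ for all $x\in X$ as $\min(\tau(0),U(\lambda),U(x))$, with the three arguments independent.

Two of these variables can differ only if $\tau(0)>1$ and $\eta_t<bk_t$ for some $t$. This event has probability $(1-p_0)^2(1-(1-c)^{|k|})$. On it, both variables are at least $1$, so both values of $f$ lie in $[0,a_*]$. This proves the bound.

Finally, take $u=T$ in the first formula and let $p_0\to0$. That term tends to $c\,a_{T-1-t}$. Maximizing over $t$ and using the upper bound gives the limit. ∎

### A.4 Continual release proof

We prove Theorem 2 with three lemmas. The first controls changes of load that are spread over many days. Changing one day at a time would lose a factor of $T$.

**Lemma 2.** *For every $O$ and all $\lambda,\tilde\lambda\ge0$,*

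$$|F_O(\lambda)-F_O(0)|\le\Delta_O\,(1+4/b), \tag{13}$$

$$|F_O(\lambda)-F_O(\tilde\lambda)|\le\Delta_O\big(4+\min\{\|\lambda-\tilde\lambda\|_1,\,8\}/b\big). \tag{14}$$

*Proof:* Put $F_u=N_u(0)/Z_u(0)$, so that $F_T=F_O(0)$. For $u<T$ and $s\ge0$, equation (8) gives

$$F_O(se_u)=F_T+(F_u-F_T)\frac{\pi(s)}{1+\pi(s)},\qquad \pi(s)=(e^s-1)\frac{Z_u(0)}{Z_T(0)}.$$

Choose $s$ with $\pi(s)=e^{-b/2}$. Then $\pi(s+b)\ge e^b\pi(s)=e^{b/2}$. The loads $se_u$ and $(s+b)e_u$ differ by one message, so $\Delta_O\ge|F_u-F_T|\tanh(b/4)$. By (8), $F_O(\lambda)$ is a convex combination of the $F_u$. Since $\coth(b/4)\le1+4/b$, this proves (13).

Next, fix loads $\lambda^\circ,x\ge0$. Put $B_u=(N_u(\lambda^\circ),Z_u(\lambda^\circ))\in\mathbb R^2$, and let $\nu$ be the law of $U(x)$. By Lemma 1, the numerator and denominator of $F_O(\lambda^\circ+x)$ form the vector

$$B_T+\sum_{u<T}\nu_u(B_u-B_T).$$

Among all nonnegative $(\nu_u)_{u<T}$ that give this same vector, minimize $\sum_{u<T}\nu_u$. This linear program has two equality constraints, so it has an optimal solution with at most two nonzero entries. Its value is at most $1-e^{-\|x\|_1}<1$.

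By Lemma 1, this solution comes from a load $\hat x$ supported on at most two days. It satisfies $\|\hat x\|_1\le\|x\|_1$ and $F_O(\lambda^\circ+\hat x)=F_O(\lambda^\circ+x)$. The load $\hat x$ is the sum of at most $2+\|x\|_1/b$ loads of single messages. Hence

$$|F_O(\lambda^\circ+x)-F_O(\lambda^\circ)|\le\Delta_O\,(2+\|x\|_1/b).$$

Apply this twice, with $\lambda^\circ$ the coordinatewise minimum of $\lambda$ and $\tilde\lambda$. This bounds the left side of (14) by $\Delta_O(4+\|\lambda-\tilde\lambda\|_1/b)$. Applying (13) twice bounds it by $\Delta_O(2+8/b)$. Together these give (14). ∎

**Lemma 3.** *Step 1 of Algorithm 1 is $(\varepsilon_0,0)$-DP for each block.*

*Proof:* Define $\|\omega\|=|\omega_0|+\operatorname{TV}(\omega)$. This is the sum of the absolute coefficients of $\omega$ in the basis of step sequences $\mathbf 1[\,\cdot\ge j]$, $0\le j\le m$. A product of two step sequences is a step sequence, so $\|\omega\chi\|\le\|\omega\|\,\|\chi\|$.

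Let $r$ and $r'$ come from adjacent datasets. The sequence $r/r'$ equals $1$ before some day and $e^{s}$ from that day on, with $|s|\le b$. Hence $\|r/r'\|=1+|e^s-1|\le e^b$. For every $\tilde r\in\mathcal R$,

$$1+\operatorname{TV}(\tilde r/r')=\|(\tilde r/r)(r/r')\|\le e^b\big(1+\operatorname{TV}(\tilde r/r)\big).$$

Take the infimum in (6), and then exchange $r$ and $r'$. This shows that $1+d_J(r;\psi)$ and $1+d_J(r';\psi)$ are within a factor $e^b$ of each other.

The set $K_J$ is the same for both datasets. So the unnormalized densities are within a factor $e^{\kappa b}$, and so are their integrals. The normalized densities are within a factor $e^{2\kappa b}=e^{\varepsilon_0}$. ∎

**Lemma 4.** *If $\kappa\ge16$, then $\mathbb E\,(1+d_J(r;\hat\psi_J))^{\kappa/2}\le e^4$ for every block, all tests, and every $r$.*

*Proof:* Write $d(\psi)=d_J(r;\psi)$, and let $q\in\{1,2,3,4\}$ be the dimension of $K_J$. The set $\mathcal R$ is convex, $\Psi_J$ is affine, and $\tilde r\mapsto\operatorname{TV}(\tilde r/r)$ is convex. Hence $d$ is a finite convex function on $K_J$. It vanishes at $\Psi_J(r)$.

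Let $\operatorname{vol}(\rho)$ be the $q$-dimensional volume of $\{d\le\rho\}$. For $0<\rho<\rho'$, shrink the set $\{d\le\rho'\}$ toward $\Psi_J(r)$ by the factor $\rho/\rho'$. By convexity, the result lies in $\{d\le\rho\}$. Therefore $W(\rho)=\operatorname{vol}(\rho)/\rho^q$ is nonincreasing.

For $s>q$, Tonelli's theorem gives

$$C(s):=\int_{K_J}(1+d)^{-s}=\int_0^\infty s(1+\rho)^{-s-1}\rho^q\,W(\rho)\,d\rho.$$

With $W$ replaced by $1$, this is a Beta integral, equal to $C_0(s)=q!/\prod_{i=1}^q(s-i)$.

Let $\rho$ be a random variable with density proportional to $\rho^q(1+\rho)^{-\kappa-1}$. The function $(1+\rho)^{\kappa/2}$ is increasing and $W$ is nonincreasing. Chebyshev's association inequality gives

$$\frac{C(\kappa/2)}{C(\kappa)}=\frac{\mathbb E[(1+\rho)^{\kappa/2}W(\rho)]}{2\,\mathbb E\,W(\rho)}\le\frac{\mathbb E(1+\rho)^{\kappa/2}}{2}=\frac{C_0(\kappa/2)}{C_0(\kappa)}=\prod_{i=1}^q\frac{\kappa-i}{\kappa/2-i}.$$

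The left side is the expectation in the lemma. Each factor on the right exceeds $1$ and decreases in $\kappa$. The product is thus at most $\frac{15}{7}\cdot\frac{14}{6}\cdot\frac{13}{5}\cdot\frac{12}{4}=39<e^4$. ∎

**Proof of Theorem 2.** Suppose first that $\kappa<16$. The algorithm does not read the messages, so it is private. Also $4/b=8\kappa/\varepsilon_0<128/\varepsilon_0$, so (13) implies (7). From now on, let $\kappa\ge16$.

*Privacy.* We allow the attacker to see every sampled summary, since the scores are functions of these summaries and the tests. Until the differing message is sent, the transcript has the same law in both runs, and we condition on this part.

From then on, given the same earlier transcript, all other messages and all tests agree in the two runs. Only the $L$ blocks that contain the day of the differing message can have different conditional laws. Each of them is $\varepsilon_0$-DP by Lemma 3. Adaptive composition gives $L\varepsilon_0$-DP, whatever the length of the stream.

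For the approximate guarantee we use three facts about zero-concentrated DP (zCDP) from Bun and Steinke (2016):

- $\varepsilon_0$-DP implies $\varepsilon_0^2/2$-zCDP.
- The zCDP parameters add under adaptive composition.
- $\varrho$-zCDP implies $(\varrho+2\sqrt{\varrho\log(1/\delta)},\delta)$-DP.

Here $\varrho=L\varepsilon_0^2/2=\varepsilon^2/(16\log(1/\delta))\le\varepsilon/2$, and $2\sqrt{\varrho\log(1/\delta)}=\varepsilon/2$. This gives $(\varepsilon,\delta)$-DP.

*Accuracy.* Fix a day $n$. For each block $J$ used on that day, write $d_J=d_J(r;\hat\psi_J)$, and let $Y_n=\sum_J\log(1+d_J)$. There are at most $2L$ such blocks. Lemma 4 holds conditionally on everything that precedes each draw, so iterated conditioning gives

$$\mathbb E\,e^{\kappa Y_n/2}\le e^{8L}. \tag{15}$$

For each of these blocks, choose $\tilde r\in\mathcal R$ with $\Psi_J(\tilde r)=\hat\psi_J$. The blocks are disjoint, so the corresponding loads join into one vector $\tilde\lambda\ge0$ on the window. Each stored matrix is the true matrix for these loads. Hence

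$$\hat\phi_n=F_{O_n}(\tilde\lambda).$$

We claim that, for every outcome of the draws,

$$|\hat\phi_n-\phi_n|\le\Delta_{O_n}\,(4+20Y_n/b). \tag{16}$$

If $Y_n\ge\log(3/2)$, then $8\le20Y_n$, and (16) follows from (14).

Otherwise every $d_J$ is below $1/2$. Choose each $\tilde r$ so that $\omega=\tilde r/r$ has $\operatorname{TV}(\omega)\le1/2$, with $\operatorname{TV}(\omega)$ arbitrarily close to $d_J$. Since $\omega_0=1$, all $\omega_j$ are at least $1/2$. Therefore

$$\sum_{j}|\tilde\lambda_j-\lambda_j|=\sum_j|\log\omega_j-\log\omega_{j-1}|\le2\operatorname{TV}(\omega),$$

where the sums run over the days of $J$. Moreover, $\log(1+d_J)\ge d_J/(1+d_J)\ge2d_J/3$. Summing over the blocks, $\|\tilde\lambda-\lambda\|_1$ is at most $3Y_n$ plus an arbitrarily small amount. So (14) again gives (16).

Finally, Jensen's inequality and (15) give

$$\mathbb E\max_{n\in\mathcal N}\frac{\kappa Y_n}{2}\le\log\sum_{n\in\mathcal N}\mathbb E\,e^{\kappa Y_n/2}\le8L+\log|\mathcal N|.$$

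Since $20Y_n/b=(80/\varepsilon_0)(\kappa Y_n/2)$, inequality (16) yields (7). ∎
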